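\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\As}{\mathcal A_{\rm single}}
\newcommand{\Ad}{\mathcal A_{\rm dec}}
\newcommand{\Aa}{\mathcal A_{\rm arb}}
\newcommand{\Ar}{\mathcal A_{\rm rand}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}
\title{Exact Regret of Multiplicative Weights Algorithmic Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the Multiplicative Weights Algorithm (MWA) can gain from a learning rate schedule. For $k$ experts and $T\to\infty$ rounds, Gravin, Peres and Sivan placed the regret of the best schedule between roughly $0.68$ and $1$ times $\sqrt{(T\ln k)/2}$. We show that it equals
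$\sqrt{\frac T2\big(\ln\frac{k}{\sqrt2}-c_k\big)}$ for every $k\ge2$, where $c_k=0$ for even $k$ and $c_k=\frac16\big(\ln\frac{k^2}{k^2-1}-\frac1{k^2}\big)$ for odd $k$. Random rates give the same value for even $k$, and a value within $1.5\%$ of it for odd $k$. We also settle the odd case of their theorem on constant and decreasing rates. The two regrets are $\sqrt{\frac T2\ln k}$ and $\sqrt{\frac T2(\ln k-c_k)}$, so decreasing the rate helps exactly when $k$ is odd. Finally, we find the exact regret of MWA under a geometric horizon for every $k$.
\end{abstract}

\section{Introduction}
This paper gives matching upper and lower regret bounds for several families of multiplicative weights algorithms in prediction with expert advice. There are $k\ge2$ experts. In round $t$ a player chooses a distribution $p_t$ over the experts, and an adversary simultaneously chooses gains $g_t\in[0,1]^k$, which are then revealed. With $G_t=g_1+\dots+g_t$, the player's \emph{regret} after $T$ rounds is
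\[
\max_i G_{T,i}-\sum_{t=1}^T\langle p_t,g_t\rangle .
\]
In the \emph{finite horizon model} both sides know $T$. In the \emph{geometric horizon model} the game lasts $n\ge0$ rounds with probability $\delta(1-\delta)^n$, neither side knows $n$, and the regret is averaged over $n$.

\paragraph{Main contribution.} We find an asymptotically optimal learning rate schedule for every number of experts, and an adversary that proves its optimality among all schedules, however irregular. The same method gives the exact regret of constant and of decreasing schedules.

\paragraph{Multiplicative Weights Algorithm.} Let $\sigma(x)_i=e^{x_i}/\sum_je^{x_j}$. With learning rate $\eta_t$, MWA plays $p_t=\sigma(\eta_tG_{t-1})$. For a positive rate we call $\beta_t=1/\eta_t$ the \emph{temperature}. The classical choice $\eta_t=\sqrt{8\ln k/T}$ has regret at most $\sqrt{(T\ln k)/2}$ \cite{CFHHSW,CL}.

\paragraph{Families of algorithms.} We use the four families of Gravin, Peres and Sivan \cite{GPS17}:
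\begin{enumerate}\itemsep-0.2em
\item $\As$, in which $\eta_t$ is constant;
\item $\Ad$, in which $\eta_t$ is non-increasing in $t$;
\item $\Aa$, in which $\eta_1,\dots,\eta_T$ are arbitrary reals;
\item $\Ar$, in which $\eta_t$ is drawn from an arbitrary law $F_t$ on $\R$, so that $p_t=\mathbf E_{\eta\sim F_t}\,\sigma(\eta G_{t-1})$.
\end{enumerate}
Each family contains the previous one. The rates may depend on $k$ and $T$, but not on the observed gains.

\paragraph{Minimax regret and notation.} Let $R_{T,k}(\mathcal A)$ be the infimum, over algorithms in $\mathcal A$, of the worst-case regret. As in \cite{GPS17}, we write $R_k(\mathcal A)=c\sqrt T$ if $R_{T,k}(\mathcal A)/\sqrt T\to c$ as $T\to\infty$ with $k$ fixed. Lower and upper bounds on $R_k$ refer to the $\liminf$ and the $\limsup$. In the geometric model $1/\delta$ replaces $T$. Our upper bounds hold for every gain sequence, and hence against adaptive adversaries. Our lower bounds use only oblivious adversaries with gains in $\{0,1\}$.

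\paragraph{What is known, and what remains?} Computing $R_k$ for these four families and every $k$ is the goal set in \cite{GPS17}. For even $k$, that paper proves $R_k(\As)=R_k(\Ad)=\sqrt{(T\ln k)/2}$. It also shows that $R_k(\Aa)$ and $R_k(\Ar)$ are at least $2/3$ of this value, and refines $2/3$ to $0.68$. For odd $k$ all of its lower bounds lose a further factor $\sqrt{1-1/k^2}$. We know of no later improvement specific to these families. In particular, we know of no earlier schedule that beats the classical leading constant.

\subsection{Main Results}
Throughout,
\[
c_k=0\quad\text{for even }k,\qquad\quad c_k=\frac16\Big(\ln\frac{k^2}{k^2-1}-\frac1{k^2}\Big)>0\quad\text{for odd }k .
\]
\paragraph{Finite horizon model.} Theorems \ref{thm:dec} and \ref{thm:arb} give the following.
\begin{enumerate}\itemsep0em
\item For every $k$, $\ R_k(\As)=\sqrt{\frac T2\ln k}\ $ and $\ R_k(\Ad)=\sqrt{\frac T2(\ln k-c_k)}$.
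\item For every $k$, $\ R_k(\Aa)=\sqrt{\frac T2\big(\ln\frac k{\sqrt2}-c_k\big)}$.
\item For even $k$, $R_k(\Ar)=R_k(\Aa)$. For odd $k$,
$R_k(\Ar)\ge\sqrt{\frac T2\big(\ln\frac k{\sqrt2}-\frac1{2k^2}\ln\frac k{k-1}\big)}$.
\end{enumerate}
The one value that we do not determine exactly is $R_k(\Ar)$ for odd $k$. The ratio of our upper and lower bounds for it is below $1.015$ and is $1+O(k^{-3})$. The table lists the coefficient of $\sqrt T$. Its last column is the known optimum over all algorithms (see \cite[Remarks 2.9 and 2.12]{CD}).
\begin{center}
\begin{tabular}{c|cccc|c}
$k$&$\As$&$\Ad$&$\Aa$&$\Ar$&all algorithms\\\hline
2&0.5887&0.5887&0.4163&0.4163&0.3989\\
3&0.7412&0.7408&0.6128&$[0.6039,\,0.6128]$&0.5319\\
4&0.8326&0.8326&0.7210&0.7210&0.6267
\end{tabular}
\end{center}

\paragraph{Geometric horizon model.} Theorem \ref{thm:geo} shows that for every $k$,
\[
R_k(\As)=\frac1{\sqrt\delta}\ \max_{1/2\le q\le1}\sqrt{2q(1-q)\ln(kq)} .
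\]
For $k=2$ this is the value $0.391/\sqrt\delta$ of \cite{GPS17}. For $k\ge3$ the bounds in that paper are a factor $2$ apart.

\subsection{Schedules and adversarial primitives}
The finite horizon results depend on two features of the player's distribution $p$: its entropy $H(p)=-\sum_ip_i\ln p_i$ and its \emph{balance}
\[
r(p)=\max_{S\subseteq[k]}4\,p(S)\big(1-p(S)\big)\in[0,1].
\]
The balance is $1$ when the experts can be split into two teams of equal probability.

\paragraph{Loops and moves.} We extend the looping and straight-line primitives of \cite{GPS17}. A \emph{loop} advances a team $S$ and then its complement. At temperature $\beta$, looping earns the adversary about $r(p)/(8\beta)$ per round. A \emph{move} steers the player from $p$ to another distribution $p'$ in $O(\sqrt T)$ rounds, a negligible part of the game. Once all moves are added up, each can be credited with $\beta(H(p)-H(p'))$. So the adversary starts with $\ln k$ units of entropy and would like to spend them when the temperature is highest. To loop at full balance, however, it must keep $\ln2$ units in reserve.

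\paragraph{The schedule.} The player exploits this reserve by ending the game with $\beta_t=\sqrt{(T+1-t)/(4\ln2)}$. At this speed of cooling, the reserve loses value exactly as fast as loops earn regret, so the last phase is free to leading order. For odd $k$ there is a second effect. The uniform distribution has balance only $1-1/k^2$, and the adversary must give up some entropy to reach balance $1$. A player who starts slightly colder and then warms up makes it do so at a low temperature. This accounts for $c_k$.

\paragraph{Combining the primitives.} Against a schedule with peak temperature $B$, our adversary spends its entropy at randomly chosen temperature thresholds. They are chosen so that the expected balance at time $t$ is at least $\beta_t/B$. Loops then earn at least $1/(8B)$ per round, whatever the schedule is. Moves earn $B$ times the area under the adversary's path in the $(H,r)$ plane. The three numbers $\ln k$, $\ln k-c_k$ and $\ln(k/\sqrt2)-c_k$ are the coefficients of $B$ obtained for the three deterministic families.

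\subsection{Motivation and discussion}
Changing the schedule does not change the cost of running MWA, so it is natural to ask how much can be gained this way. For two experts the gain is substantial: the best constant rate is about $48\%$ worse than the optimal algorithm, and the best schedule is less than $5\%$ worse. The lower bound gives the limit of this approach. The relative gain from any schedule, random or not, is $O(1/\ln k)$.

\paragraph{Related Work.} \textit{Classic works:} MWA goes back to Littlestone and Warmuth \cite{LW} and Vovk \cite{Vovk}. The bound $\sqrt{(T\ln k)/2}$ is optimal among all algorithms when both $T$ and $k$ grow \cite{CFHHSW,CL}. Cover \cite{Cover} found the optimal algorithm for two experts. That algorithm measures the lead on the scale $\sqrt{T-t}$ (see \cite{GHP}), as our last phase does.

\textit{Recent works:} The closest work is \cite{GPS17}. From it we take the two primitives, the use of a random time to stop looping, and the straight-then-loop adversary for the geometric horizon. It also suggests that raising the rate near the end of the game should help.

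Our starting inequality \eqref{eq:master} is of a standard kind. Variance bounds for MWA appear in \cite{REGK}, a bound that keeps the entropy terms appears for decreasing rates in \cite{Ito}, and Balsubramani \cite{Bal} gives an exact decomposition for general schedules. Increasing rates have been used to produce negative regret terms in bandit problems \cite{BEL}. A rate that depends on both the remaining time and the data is derived in \cite{RSS}; such rates lie outside our families.

Without the restriction to MWA, the asymptotic minimax regret is now known for $k\le5$; see \cite{GPS16,BEZ,BEK} and the account in \cite{CD}. Kobzar, Kohn and Wang \cite{KKW} prove geometric horizon lower bounds for all algorithms. For large $k$ these reach $\sqrt\pi/2$ times the MWA guarantee $\sqrt{\ln k/(2\delta)}$, and Calder and Drenska \cite{CD} show that no bound valid for all algorithms does better in that limit.

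\section{Finite horizon}
We start with a general upper bound and apply it to two experts. For $\beta>0$ let
\begin{equation}\label{eq:gibbs}
\Phi_\beta(x)=\beta\ln\sum_ie^{x_i/\beta}=\max_p\big\{\langle p,x\rangle+\beta H(p)\big\},
\end{equation}
where the maximum is attained at $p=\sigma(x/\beta)$. Let $\Phi_0(x)=\max_ix_i$. For $p=\sigma(x/\beta)$ and $g\in[0,1]^k$,
\begin{equation}\label{eq:step}
0\le\Phi_\beta(x+g)-\Phi_\beta(x)-\langle p,g\rangle\le\frac{r(p)}{8\beta}+\frac1{24\beta^2}.
\end{equation}
To see this, write the middle expression as $\beta K(1/\beta)-K'(0)$ for the convex function $K(\eta)=\ln\sum_ip_ie^{\eta g_i}$. The variance $K''(0)$ is convex in $g$, so it is largest at some $g\in\{0,1\}^k$ and is at most $r(p)/4$. Also $|K'''|\le1/4$, since $K'''$ is the third central moment of a variable in $[0,1]$. Taylor's theorem gives \eqref{eq:step}.

Now take any positive temperatures $\beta_1,\dots,\beta_T$, and put $\beta_0=0$. By \eqref{eq:gibbs},
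$\Phi_{\beta_t}(G_{t-1})-\Phi_{\beta_{t-1}}(G_{t-1})\le(\beta_t-\beta_{t-1})H(p_t)$,
whichever of the two temperatures is larger. Add this to \eqref{eq:step}, sum over $t$, and use $\Phi_{\beta_T}\ge\Phi_0$. We get
\begin{equation}\label{eq:master}
\text{regret}\le\sum_{t=1}^TC_t+\sum_{t=1}^T\frac1{24\beta_t^2},
\qquad\text{where } C_t=\frac{r(p_t)}{8\beta_t}+(\beta_t-\beta_{t-1})H(p_t).
\end{equation}

\paragraph{Cooling.} Let $S$ attain $r(p)$ and put $y=|1-2p(S)|$, so that $r(p)=1-y^2$. The entropy of $p$ is at least that of $(p(S),1-p(S))$. Hence
\begin{equation}\label{eq:reserve}
H(p)\ge\ln2-\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\ge(1-y^2)\ln2=r(p)\ln2 .
\end{equation}
(The two-point inequality is well known; see \cite{Top}.) Define
\[
\gamma_t=\sqrt{\frac{T+1-t}{4\ln2}},\qquad\text{so that}\qquad
(\gamma_{t-1}-\gamma_t)\ln2=\frac1{4(\gamma_{t-1}+\gamma_t)}\ge\frac1{8\gamma_{t-1}} .
\]
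If $\beta_{t-1}=\gamma_{t-1}$ and $\beta_t=\gamma_t$, then \eqref{eq:reserve} gives
\begin{equation}\label{eq:cool}
C_t\le r(p_t)\Big(\frac1{8\gamma_t}-\frac1{8\gamma_{t-1}}\Big)\le\frac1{8\gamma_t}-\frac1{8\gamma_{t-1}} .
\end{equation}
For $k=2$, use $\beta_t=\gamma_t$ in every round. Then $C_1\le\gamma_1\ln2+1/(8\gamma_1)$, the other terms telescope, and the last sum in \eqref{eq:master} is harmonic. This proves the following.

\begin{claim}\label{cl:two}
For two experts, MWA with $\eta_t=\sqrt{4\ln2/(T+1-t)}$ has regret at most $\frac12\sqrt{T\ln2}+O(\ln(2T))$.
\end{claim}

\paragraph{Structure of the adversary.} The next claim makes the accounting of loops and moves precise. Time is rescaled to $[0,1]$, and $b(s)\sqrt T$ plays the role of the temperature in round $sT$. The adversary moves the player to the distribution $\pi_j$ at time $s_j$ and loops between moves. No regularity of the schedules is assumed. The proof is in Appendix \ref{app:limit}.

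\begin{claim}\label{cl:limit}
Let $A_T\in\Ar$ be algorithms, for $T$ in an infinite set, whose worst-case regrets are $(\rho+o(1))\sqrt T$ with $\rho<\infty$. If all $A_T$ lie in $\Aa$, call every distribution on $[k]$ admissible. Otherwise, call a distribution admissible if it is uniform on its support. There is an upper semicontinuous $b:[0,1]\to[0,\infty)$, positive almost everywhere, such that
\begin{equation}\label{eq:limit}
\rho\ge\sum_{j=1}^nb(s_j)\big(H(\pi_{j-1})-H(\pi_j)\big)+\sum_{j=0}^n\int_{s_j}^{s_{j+1}}\frac{r(\pi_j)}{8b(s)}\,ds
\end{equation}
for all $0=s_0\le s_1\le\dots\le s_{n+1}=1$ and all admissible $\pi_0,\dots,\pi_n$ with $\pi_0$ uniform on $[k]$. The function $b$ is non-decreasing if all $A_T\in\Ad$, and constant if all $A_T\in\As$.
\end{claim}

To bound $R_k(\mathcal A)$ from below it suffices to bound $\rho$: take algorithms within $1$ of optimal in $\mathcal A$, along horizons that realize the $\liminf$ of $R_{T,k}(\mathcal A)/\sqrt T$.

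\paragraph{Asymptotic regret of the adversary.} A \emph{chain} is a sequence of distributions $\pi_0,\dots,\pi_n$ in which $\pi_0$ is uniform on $[k]$, $\pi_n$ is uniform on two experts, the entropies $H_j=H(\pi_j)$ are non-increasing, and the balances $r_j=r(\pi_j)$ are non-decreasing. Thus $H_n=\ln2$ and $r_n=1$. The \emph{area} of the chain is
\[
Q=\sum_{j=1}^n\frac{r_{j-1}+r_j}2\,(H_{j-1}-H_j).
\]

\begin{claim}\label{cl:area}
In the setting of Claim \ref{cl:limit}, let $Q$ be the area of a chain of admissible distributions. Then $\rho\ge\sqrt{(Q+\frac12\ln2)/2}$. If all $A_T\in\Ad$, then $\rho\ge\sqrt{(Q+\ln2)/2}$.
\end{claim}
\begin{proof}
By upper semicontinuity, $b$ attains its maximum $b_{\max}>0$ at some $s^*$, and its superlevel sets are closed. Append a point mass $\pi_{n+1}$ to the chain. Draw $U$ uniformly from $(0,1)$ and put
\begin{align*}
s_j&=\min\big\{s: b(s)\ge b_{\max}\big(r_{j-1}+U(r_j-r_{j-1})\big)\big\}\qquad(1\le j\le n),\\
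s_{n+1}&=\max\{s:b(s)\ge b_{\max}U\}.
\end{align*}
These times are monotone in $U$, hence measurable, and $s_1\le\dots\le s_n\le s^*\le s_{n+1}$. Apply \eqref{eq:limit} with these $n+1$ moves and take expectations. The first sum has expectation at least $b_{\max}(Q+\frac12\ln2)$.

For the second sum, fix $s\ne s^*$ and let $u=b(s)/b_{\max}$. We show that the balance in force at time $s$ has expectation at least $u$.
\begin{enumerate}\itemsep0em
\item Suppose $s<s^*$, so that one of $\pi_0,\dots,\pi_n$ is in force. If $u\le r_0$ there is nothing to prove. Otherwise $r_{j-1}<u\le r_j$ for some $j$. Then $s_{j-1}\le s$ always, and $s_j\le s$ with probability at least $(u-r_{j-1})/(r_j-r_{j-1})$. So the expected balance is at least $u$.
\item Suppose $s>s^*$. With probability at least $u$ we have $s\le s_{n+1}$, and then the balance is $r_n=1$.
\end{enumerate}
The expected integrand is therefore at least $1/(8b_{\max})$ almost everywhere. Hence
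\[
\rho\ge b_{\max}\big(Q+\tfrac12\ln2\big)+\frac1{8b_{\max}}\ge\sqrt{\big(Q+\tfrac12\ln2\big)/2}.
\]
If $b$ is non-decreasing, then $s_{n+1}=1$ and $b(1)=b_{\max}$. The last move then contributes $b_{\max}\ln2$ instead of half that amount.
\end{proof}

We also need a good chain, and a matching schedule for the rounds before cooling begins.

\begin{claim}\label{cl:warm}
Let $k\ge2$.
\begin{enumerate}\itemsep0em
\item[(a)] There are chains whose areas tend to $\ln(k/2)-c_k$.
\item[(b)] For every $B>0$ there is a non-decreasing sequence $u_1,u_2,\dots$ in $[\frac89,1]$ such that, for every $N$ and every gain sequence, the temperatures $\beta_t=Bu_t$ satisfy
\[
\sum_{t=1}^NC_t\le B(\ln k-c_k)+\frac N{8B}.
\]
If $k$ is even, then $u_t=1$ for all $t$. If $k$ is odd, then $u_t=1$ for all $t\ge1+B^2/2$.
\end{enumerate}
\end{claim}
For even $k$ this is immediate. The chain with $n=1$ has $r_0=r_1=1$ and area $\ln(k/2)$, and (b) follows from $r\le1$. Odd $k$ is treated in Appendix \ref{app:odd}.

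\begin{theorem}\label{thm:dec}
For every $k\ge2$,
\[
R_k(\As)=\sqrt{\frac{T\ln k}2}\qquad\text{and}\qquad R_k(\Ad)=\sqrt{\frac{T(\ln k-c_k)}2}.
\]
\end{theorem}
\begin{proof}
The upper bound for $\As$ is classical. For the lower bound, use \eqref{eq:limit} with $\pi_1$ uniform on two experts, $\pi_2$ a point mass, $s_1=0$ and $s_2=1$. Since $b$ is constant, $\rho\ge b\ln k+1/(8b)\ge\sqrt{(\ln k)/2}$.

The lower bound for $\Ad$ follows from Claims \ref{cl:area} and \ref{cl:warm}(a). For the upper bound, use Claim \ref{cl:warm}(b) with $N=T$ and $B=\sqrt{T/(8(\ln k-c_k))}$. The rates are non-increasing, and \eqref{eq:master} bounds the regret by $\sqrt{T(\ln k-c_k)/2}+O(\ln k)$.
\end{proof}

\subsection{General variations of MWA}
We now combine the schedule of Claim \ref{cl:warm} with cooling. For even $k$ the result is the rule
\[
\eta_t=\max\left\{\sqrt{\frac{8\ln(k/\sqrt2)}T},\ \sqrt{\frac{4\ln2}{T+1-t}}\right\}.
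\]

\begin{theorem}\label{thm:arb}
Let $k\ge2$ and $L=\ln(k/\sqrt2)-c_k$.
\begin{enumerate}\itemsep0em
\item[(i)] $R_k(\Aa)=\sqrt{TL/2}$. Moreover, $R_{T,k}(\Aa)\le\sqrt{TL/2}+O(\ln(kT))$ for all $T$ and $k$, with an absolute implied constant.
\item[(ii)] For even $k$, $R_k(\Ar)=\sqrt{TL/2}$.
\item[(iii)] For odd $k$, $\ \sqrt{\frac T2\big(\ln\frac k{\sqrt2}-\frac1{2k^2}\ln\frac k{k-1}\big)}\le R_k(\Ar)\le\sqrt{TL/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Since $\Aa\subseteq\Ar$, it suffices to prove the bound in (i), and we may assume $T\ge3$. Put $B=\sqrt{T/(8L)}$. As $L\ge\frac12\ln2$, we have $\gamma_1\ge B$. The last round $N$ with $\gamma_N\ge B$ is $N=\lfloor T+1-4B^2\ln2\rfloor$. With $u_t$ from Claim \ref{cl:warm}(b), use
\[
\beta_t=Bu_t\quad(t\le N),\qquad\qquad\beta_t=\gamma_t\quad(t>N).
\]
We check that $u_N=1$. This is clear for even $k$. For odd $k$ we have $L\ge\ln(3/\sqrt2)-c_3>3/4$. So $B^2<T/6$ and $N>T/2\ge1+T/12>1+B^2/2$.

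If $N<T$, it follows that $\beta_{N+1}<\beta_N$, so $C_{N+1}\le1/(8\gamma_{N+1})$. By \eqref{eq:cool}, $\sum_{t>N}C_t\le1/(8\gamma_T)$. In all cases, therefore,
\[
\sum_{t=1}^TC_t\le B(\ln k-c_k)+\frac{T+1-4B^2\ln2}{8B}+\frac1{8\gamma_T}
=BL+\frac T{8B}+\frac1{8B}+\frac1{8\gamma_T}.
\]
The first two terms on the right add up to $\sqrt{TL/2}$, and the other two are $O(\ln k)$. Finally,
$\sum_t\beta_t^{-2}\le(9/8)^2\,8L+4\ln2\,(1+\ln T)$, so \eqref{eq:master} gives the bound.

\emph{Lower bounds.} Claims \ref{cl:area} and \ref{cl:warm}(a) give (i), because $\ln(k/2)-c_k+\frac12\ln2=L$. For even $k$ the chain with $n=1$ consists of uniform distributions. It is therefore admissible for $\Ar$, which gives (ii). For odd $k$, take the chain of uniform distributions on $k$, on $k-1$ and on $2$ experts. Its balances are $1-k^{-2},1,1$, so its area is
\[
\Big(1-\frac1{2k^2}\Big)\ln\frac k{k-1}+\ln\frac{k-1}2=\ln\frac k2-\frac1{2k^2}\ln\frac k{k-1}.
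\]
Claim \ref{cl:area} now gives (iii).
\end{proof}

\begin{remark}
The gap in (iii) arises because the best chain for odd $k$ uses non-uniform distributions. To steer the player to one of these, the adversary must know the realized rate. We leave open whether $R_k(\Ar)<R_k(\Aa)$ for odd $k$.
\end{remark}

\section{Geometric horizon}
For two experts, the optimal adversary of \cite{GPS17} first builds a lead and then loops. This adversary remains asymptotically optimal against $\As$ for every $k$, provided the loop sets the leader against all the other experts together. In the formula below, $q$ is the probability that MWA gives to the leader during the loop. The proof is in Appendix \ref{app:geo}.

\begin{theorem}\label{thm:geo}
In the geometric horizon model, for every $k\ge2$,
\[
R_k(\As)=\frac{\kappa_k}{\sqrt\delta},\qquad\text{where }\ \kappa_k=\max_{1/2\le q\le1}\sqrt{2q(1-q)\ln(kq)} .
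\]
\end{theorem}

\begin{remark}
Numerically, $\kappa_2\approx0.391$, $\kappa_3\approx0.558$ and $\kappa_4\approx0.660$. In general $\frac12\ln(k/2)\le\kappa_k^2\le\frac12\ln k$. The optimal constant over all algorithms is asymptotic to $\sqrt{\pi\ln k/8}$ \cite[Remark 2.9]{CD}. So under a geometric horizon, MWA with a fixed rate loses a factor that tends to $2/\sqrt\pi$ as $k\to\infty$.
\end{remark}

\appendix
\section{Finite horizon}
\subsection{Claim \ref{cl:warm} for an odd number of experts}\label{app:odd}
Let $k=2m+1$ and $a=1/k$. For $u\in[0,1]$ define
\[
D(u)=\int_0^a\frac{\big(z-\sqrt{1-u}\big)_+}{1-z^2}\,dz .
\]
This function is continuous and convex, hence absolutely continuous. It vanishes on $[0,1-a^2]$ and is strictly increasing on $[1-a^2,1]$. Since $\int_0^1(z-\sqrt{1-u})_+\,du=z^3/3$,
\begin{equation}\label{eq:ck}
\int_0^1D(u)\,du=\frac13\int_0^a\frac{z^3}{1-z^2}\,dz=\frac16\big(-\ln(1-a^2)-a^2\big)=c_k .
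\end{equation}
Let $\kl$ denote binary relative entropy. For $0\le y\le a$,
\begin{equation}\label{eq:kl}
D(1-y^2)=\kl\Big(\frac{1-y}2\,\Big\|\,\frac mk\Big),
\end{equation}
because both sides vanish at $y=a$ and both have derivative $-\int_y^adz/(1-z^2)$. In particular, $D(1)=-\frac12\ln(1-a^2)\le\frac12\ln\frac98<\frac1{16}$.

\paragraph{The entropy cost of balance.} Every distribution $p$ on $[k]$ satisfies
\begin{equation}\label{eq:cost}
H(p)\le\ln k-D(r(p)).
\end{equation}
This is trivial if $r(p)\le1-a^2$. Otherwise write $r(p)=1-y^2$ with $0\le y<a$, and let $S$ attain $r(p)$. Replacing $S$ by its complement if necessary, we may assume $|S|\le m$. Then $p(S)\ge(1-y)/2>m/k\ge|S|/k$. The data processing inequality and the monotonicity of $\kl$ give
\[
\ln k-H(p)\ge\kl\big(p(S)\,\big\|\,|S|/k\big)\ge\kl\big((1-y)/2\,\big\|\,m/k\big)=D(r(p)).
\]

\paragraph{Proof of (a).} For $u\in[1-a^2,1]$, let $\pi^{u}$ spread mass $(1-\sqrt{1-u})/2$ evenly over the first $m$ experts and the remaining mass evenly over the others. By \eqref{eq:kl}, $H(\pi^u)=\ln k-D(u)$. Clearly $r(\pi^u)\ge u$, and \eqref{eq:cost} forces equality. The distribution $\pi^{1-a^2}$ is uniform, and $H(\pi^1)=\frac12\ln(k^2-1)>\ln2$.

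Form a chain by following $\pi^u$ along a partition of $[1-a^2,1]$ and then passing to the uniform distribution on two experts. As the mesh tends to $0$, the area tends to
\[
\int_0^1uD'(u)\,du+\big(\ln k-D(1)-\ln2\big)=\ln\frac k2-c_k,
\]
by integration by parts and \eqref{eq:ck}. \qed

\paragraph{Proof of (b).} Let $W(u)=\int_0^uxD'(x)\,dx$. For $t\ge1$ define $u_t\in[1-a^2,1]$ by
\[
W(u_t)=\min\Big\{\frac{t-1}{8B^2},\ W(1)\Big\}.
\]
The sequence is non-decreasing and starts at $u_1=1-a^2\ge\frac89$. Since $W(1)\le D(1)<\frac1{16}$, it equals $1$ for $t\ge1+B^2/2$. Put $u_0=0$. We show that for all $t\ge1$,
\begin{equation}\label{eq:warmstep}
C_t\le\frac1{8B}+B\int_{u_{t-1}}^{u_t}\big(\ln k-D(x)\big)\,dx .
\end{equation}
For $t=1$ this is an equality, because $p_1$ is uniform and $r(p_1)=u_1$. For $t\ge2$, write $r=r(p_t)$ and
\[
\theta=8B^2\int_{u_{t-1}}^{u_t}xD'(x)\,dx\in[0,1].
\]
If $\theta<1$, then $u_t=1$. Using this, and $x\le u_t$ inside the integral, we get
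\[
\frac r{8Bu_t}=\frac{r(1-\theta)}{8Bu_t}+\frac{r\theta}{8Bu_t}\le\frac{1-\theta}{8B}+B\int_{u_{t-1}}^{u_t}rD'(x)\,dx .
\]
Convexity gives $rD'(x)-D(r)\le xD'(x)-D(x)$. Together with \eqref{eq:cost}, this yields
\[
C_t\le\frac{1-\theta}{8B}+B\int_{u_{t-1}}^{u_t}\big(xD'(x)+\ln k-D(x)\big)\,dx,
\]
which is \eqref{eq:warmstep}. Now sum over $t\le N$, and use $D\le\ln k$ and \eqref{eq:ck}. \qed

\subsection{Proof of Claim \ref{cl:limit}}\label{app:limit}
The regret of a block of rounds is the increase of $\max_iG_i$ during the block minus the player's expected gain in it. It is unchanged if a multiple of the all-ones vector is added to $G$, so we identify states that differ in this way. An \emph{idle} round has $g_t=0$ and regret $0$. We say that the game is \emph{at position} $x\in\R^k$ if $G=\lfloor\sqrt Tx\rfloor$, rounding each coordinate. Our adversaries are random, and their expected regret is at most the worst-case regret $(\rho+o(1))\sqrt T$.

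Write $\sigma_S(x)=\sum_{i\in S}\sigma(x)_i$ and $\Psi_\beta=\Phi_\beta-\Phi_0$. Then $0\le\Psi_\beta\le\beta\ln k$, the function $\Psi_\beta$ is $2$-Lipschitz in the sup norm, and $\Psi_{c\beta}(cx)=c\Psi_\beta(x)$ for $c>0$. For $\lambda>0$ put
\[
V_\lambda(x,S)=\frac\lambda2\,\sigma_S(\lambda x)\big(1-\sigma_S(\lambda x)\big),\qquad
\Delta_\lambda(x,y)=\Psi_{1/\lambda}(x)-\Psi_{1/\lambda}(y).
\]
For fixed $x,y$, the function $\Delta_\lambda(x,y)$ is bounded and continuous in $\lambda$. Let $\mu_T$ be the law of $(s,\lambda)=(t/T,\sqrt T\eta_t)$, where $t$ is uniform on $[T]$ and $\eta_t\sim F_t$.

\paragraph{Step 1: small rates are rare.} Suppose that only expert $1$ is ever advanced. A step taken at lead $d$ and rate $\eta$ has regret $(k-1)/(e^{\eta d}+k-1)>0$. This is at least $\frac12$ if $\eta\le0$. Advancing expert $1$ in every round therefore shows that
\begin{equation}\label{eq:neg}
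\mu_T(\lambda\le0)=O(T^{-1/2}).
\end{equation}
Next advance expert $1$ for $\ell=\lfloor\sqrt T/\eps\rfloor$ consecutive rounds from a uniformly random start, and idle otherwise. Every round except the first and last $\ell$ is used with probability at least $\ell/T$. A step with $\lambda\le\eps$ has regret at least $1/(e+1)$. The expected regret is thus at least $\frac\ell{e+1}\big(\mu_T(\lambda\le\eps)-2\ell/T\big)$, and so
\begin{equation}\label{eq:small}
\limsup_T\mu_T(\lambda\le\eps)\le(e+1)\rho\,\eps .
\end{equation}

\paragraph{Step 2: loops.} Fix an interval $J\subseteq[0,1]$, a position $x$ and a set $S$. Let $G=\lfloor\sqrt Tx\rfloor$ and $w=\lceil T^{1/4}\rceil$. A \emph{cycle} advances $S$ for $w$ rounds and then its complement for $w$ rounds, which restores the position. In the rounds with $t/T\in J$, the adversary first idles for a uniformly random number of rounds in $\{0,\dots,2w-1\}$. It then plays as many complete cycles as fit, and idles in the rounds that remain.

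Let $f_t(j)=\mathbf E_{\eta\sim F_t}\,\sigma_S(\eta(G+j\one_S))$. In a cycle every expert gains $w$. The regret of the cycle is therefore a sum of one term per round: $-f_t(j)$ for $j=0,\dots,w-1$ in the first half, and $+f_t(j)$ for $j=w,\dots,1$ in the second half. Every round except the first and last $2w$ always lies in a cycle, at a uniformly random place. Its expected term is $(f_t(w)-f_t(0))/(2w)$. So the expected regret, divided by $\sqrt T$, equals
\[
\int_{J\times\R}\phi_T(\lambda)\,d\mu_T+O\Big(\frac w{\sqrt T}\Big),\qquad
\phi_T(\lambda)=\frac{\sqrt T}{2w}\left[\sigma_S\Big(\lambda\frac{G+w\one_S}{\sqrt T}\Big)-\sigma_S\Big(\lambda\frac G{\sqrt T}\Big)\right].
\]
By \eqref{eq:neg}, the region $\lambda\le0$ contributes $O(1/w)$. On $(0,\infty)$ the function $\phi_T$ is nonnegative, and it converges to $V_\lambda(x,S)$ uniformly on compact sets.

First take $J=[0,1]$, $x=0$ and $S=\{1\}$. Then $\phi_T$ is increasing in $\lambda$, so for every $M>0$,
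\[
\rho\ge\frac{M(k-1)}{2k^2}\,\limsup_T\mu_T(\lambda\ge M).
\]
With \eqref{eq:neg} this shows that $(\mu_T)$ is tight. Pass to a subsequence along which $\mu_T\to\mu$ weakly. The first marginal of $\mu$ is Lebesgue measure, and $\mu(\lambda\le0)=0$ by \eqref{eq:small}. Write $\mu=ds\,\nu_s(d\lambda)$, with probability measures $\nu_s$ on $(0,\infty)$.

Now return to general $J,x,S$. Multiply $\phi_T$ by continuous cutoffs with compact support in the interior of $J\times(0,\infty)$, let $T\to\infty$, and let the cutoffs increase to $1$. This gives
\begin{equation}\label{eq:loop}
\liminf_T\frac{\mathbf E[\text{regret of the loops}]}{\sqrt T}\ge\int_J\int V_\lambda(x,S)\,\nu_s(d\lambda)\,ds .
\end{equation}

\paragraph{Step 3: moves.} Fix positions $x,y$ and an interval $J$. Let $\Lambda=\R$. If all $A_T\in\Aa$, we also allow $\Lambda$ to be a half-line whose endpoint is not an atom of the second marginal of $\mu$. Assume $\mu(J\times\Lambda)>0$. The set
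$I=\{t:t/T\in J,\ \sqrt T\eta_t\in\Lambda\}$
is deterministic in both cases, and $|I|=(\mu(J\times\Lambda)+o(1))T$.

Since states are taken modulo the all-ones vector, some sequence of $\ell=O(\sqrt T)$ binary gain vectors leads from position $x$ to position $y$. Against a fixed rate $\lambda/\sqrt T>0$, the first inequality in \eqref{eq:step} telescopes and shows that this sequence has regret at least
\[
\Psi_{\sqrt T/\lambda}\big(\lfloor\sqrt Tx\rfloor\big)-\Psi_{\sqrt T/\lambda}\big(\lfloor\sqrt Ty\rfloor\big)\ge\sqrt T\,\Delta_\lambda(x,y)-4 .
\]
Against a fixed nonpositive rate its regret is at least $-\ell$.

The adversary plays the sequence on $\ell$ consecutive elements of $I$, from a uniformly random start, and idles in all other rounds of $J$. The round used for any given step is within total variation distance $\ell/|I|$ of uniform on $I$, and the player's gain in that step lies in $[0,1]$. By linearity, the expected regret is within $\ell^2/|I|=O(1)$ of the fixed-rate regret averaged over $\mu_T$ conditioned on $J\times\Lambda$. Nonpositive rates contribute $O(1)$, by \eqref{eq:neg}. The boundary of $J\times\Lambda$ is $\mu$-null, so weak convergence gives
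\begin{equation}\label{eq:move}
\liminf_T\frac{\mathbf E[\text{regret of the move}]}{\sqrt T}\ge\mathbf E_\mu\big[\Delta_\lambda(x,y)\,\big|\,J\times\Lambda\big].
\end{equation}

\paragraph{Step 4: deterministic schedules do not oscillate.} Suppose all $A_T\in\Aa$. We show that $\nu_s$ is a point mass for almost every $s$. If not, there are $0<c<c'$, neither an atom of the second marginal of $\mu$, such that
\[
E=\big\{s:\nu_s((0,c])>0\ \text{ and }\ \nu_s([c',\infty))>0\big\}
\]
has positive measure. (Choose $c,c'$ from a countable dense set of non-atoms.) For any $N$, cut $[0,1]$ into $2N$ intervals that each meet $E$ in positive measure. In the odd-numbered intervals move from $0$ to the unit vector $e_1$ using $\Lambda=(-\infty,c]$. In the even-numbered ones move back using $\Lambda=[c',\infty)$. The function
\[
\Delta_\lambda(0,e_1)=-\Delta_\lambda(e_1,0)=\int_0^1\frac{k-1}{e^{\lambda z}+k-1}\,dz
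\]
is strictly decreasing in $\lambda$. So \eqref{eq:move} gives $\rho\ge N\big(\Delta_c(0,e_1)-\Delta_{c'}(0,e_1)\big)$ for every $N$, contradicting $\rho<\infty$.

\paragraph{Step 5: combining loops and moves.} Let $\Omega$ be the set of $s\in(0,1)$ such that $\frac1{2\eps}\int_{s-\eps}^{s+\eps}\nu_{s'}\,ds'\to\nu_s$ weakly as $\eps\to0$. If all $A_T\in\Aa$, require also that $\nu_s$ be a point mass. The set $\Omega$ has full measure, by Step 4 and by Lebesgue's differentiation theorem applied to a countable convergence-determining family of test functions.

Take $s_1<\dots<s_n$ in $\Omega$, with $s_0=0$ and $s_{n+1}=1$. Take positions $x_0=0,x_1,\dots,x_n$ and sets $S_0,\dots,S_n$. The adversary moves from $x_{j-1}$ to $x_j$ during $(s_j-\eps,s_j+\eps)$, using $\Lambda=\R$. Outside these windows it loops at the current position $x_j$ with the set $S_j$. Add up \eqref{eq:loop} and \eqref{eq:move}, and let $\eps\to0$:
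\begin{equation}\label{eq:raw}
\rho\ge\sum_{j=1}^n\int\Delta_\lambda(x_{j-1},x_j)\,\nu_{s_j}(d\lambda)+\sum_{j=0}^n\int_{s_j}^{s_{j+1}}\!\!\int V_\lambda(x_j,S_j)\,\nu_s(d\lambda)\,ds .
\end{equation}
For $s\in\Omega$ define $b(s)=\int\lambda^{-1}\nu_s(d\lambda)>0$. Since $\Delta_\lambda(0,Me_1)$ increases to $(\ln k)/\lambda$ as $M\to\infty$, the case $n=1$ of \eqref{eq:raw} shows that $b\le\rho/\ln k$ on $\Omega$. Jensen's inequality gives $\int\lambda\,\nu_s(d\lambda)\ge1/b(s)$, so the case $n=0$ shows that $1/b$ is integrable.

Steps 6 and 7 prove \eqref{eq:limit} for this $b$ and for times $s_1<\dots<s_n$ in $\Omega$. In both steps, $S_j$ is a set attaining $r(\pi_j)$.

\paragraph{Step 6: uniform distributions.} Suppose that $\pi_j$ is uniform on a set $Z_j$ for each $j$. Take $x_j=-M\one_{[k]\setminus Z_j}$, so that $x_0=0$, and let $M\to\infty$. For every $\lambda>0$,
\[
\Psi_{1/\lambda}(x_j)\to H(\pi_j)/\lambda\qquad\text{and}\qquad V_\lambda(x_j,S_j)\to\lambda\,r(\pi_j)/8 .
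\]
In the first sum of \eqref{eq:raw} use dominated convergence, with the bound $(\ln k)/\lambda$. In the second use Fatou's lemma and then Jensen's inequality. The result is \eqref{eq:limit}.

\paragraph{Step 7: arbitrary distributions.} Suppose all $A_T\in\Aa$, so that $\nu_s$ is the point mass at $1/b(s)$ for $s\in\Omega$. The functions $H$ and $r$ are continuous and $1/b$ is integrable, so we may assume that every $\pi_j$ has full support. Put $b_0=0$, $b_j=b(s_j)$ for $j\ge1$, $H_j=H(\pi_j)$, and $x_j=b_j\ln\pi_j$ coordinatewise. By \eqref{eq:gibbs},
\[
\Phi_{b_j}(x_j)=0,\qquad\Phi_{b_j}(x_{j-1})\ge(b_j-b_{j-1})H_{j-1},\qquad\Phi_0(x_n)\ge-b_nH_n .
\]
The first sum in \eqref{eq:raw} is therefore
\begin{equation}\label{eq:abel}
\Phi_0(x_n)+\sum_{j=1}^n\big(\Phi_{b_j}(x_{j-1})-\Phi_{b_j}(x_j)\big)\ge\sum_{j=1}^nb_j(H_{j-1}-H_j).
\end{equation}
The right side does not change if we insert further times from $\Omega$ at which the distribution in force is repeated. We use such times to keep the position adjusted to the temperature.

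By Lusin's theorem there is a compact $K\subseteq\Omega$, of measure as close to $1$ as we like, such that $b|_K$ is continuous. We may add $s_1,\dots,s_n$ to $K$. Given $N$, insert the least point of each nonempty set $K\cap[i/N,(i+1)/N]$, unless it is already listed. For $s\in K$, the last listed time $s'\le s$ lies in $K$ and satisfies $s-s'\le1/N$. If $\pi$ and $S$ are in force at time $s$, the loop integrand in \eqref{eq:raw} is
\[
V_{1/b(s)}\big(b(s')\ln\pi,\,S\big),\qquad\text{which tends to }\ \frac{r(\pi)}{8b(s)}\ \text{ as }N\to\infty .
\]
The integrand is nonnegative everywhere. So \eqref{eq:raw}, \eqref{eq:abel} and Fatou's lemma give \eqref{eq:limit} with the integrals restricted to $K$. Letting the measure of $K$ tend to $1$ removes the restriction.

\paragraph{Step 8: all times, and monotonicity.} For $s\in[0,1]$ let
\[
b^*(s)=\lim_{\eps\to0}\ \sup\{b(s'):s'\in\Omega,\ |s'-s|<\eps\}.
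\]
This function is bounded and upper semicontinuous, and $b^*\ge b>0$ on $\Omega$. Consider any times $0\le s_1\le\dots\le s_n\le1$. If $s_j=s_{j+1}$ for some $1\le j<n$, deleting $s_j$ and $\pi_j$ leaves the right side of \eqref{eq:limit} unchanged. So we may assume that $s_1,\dots,s_n$ are distinct. Approximate each $s_j$ by points of $\Omega$ along which $b$ tends to $b^*(s_j)$. The integrals converge because $1/b$ is integrable, and replacing $b$ by $b^*$ in them can only lower them. Hence \eqref{eq:limit} holds for $b^*$ and all times, and $b^*$ is the function required by the claim.

Finally, suppose all $A_T\in\Ad$, and let $s<s'$ lie in $\Omega$. For small $\eps$, the $\mu_T$-average of $\arctan\lambda$ over the window $(s-\eps,s+\eps)$ is at least its average over $(s'-\eps,s'+\eps)$. Letting $T\to\infty$ and then $\eps\to0$ gives $b(s)\le b(s')$. For $\As$ the two averages are equal, so $b$ is constant on $\Omega$. Both properties pass to $b^*$. \qed

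\section{Geometric horizon}\label{app:geo}
We prove Theorem \ref{thm:geo}. Let $q_*$ maximize $q(1-q)\ln(kq)$ on $[\frac12,1]$. This function has positive derivative at $\frac12$, is nonnegative there, and vanishes at $1$. So $q_*$ is interior, and
\begin{equation}\label{eq:foc}
(2q_*-1)\ln(kq_*)=1-q_* .
\end{equation}

\subsection{Upper bound}
Use the constant temperature $\beta=b/\sqrt\delta$, where $b^2=q_*(1-q_*)/(2\ln(kq_*))$. Let $q_t=\max_ip_{t,i}$. Then $\Phi_0(G_n)-\Phi_\beta(G_n)=\beta\ln q_{n+1}$. By \eqref{eq:step}, the regret after $n$ rounds is at most
\[
\beta\ln(kq_{n+1})+\sum_{t=1}^n\Big(\frac{r(p_t)}{8\beta}+\frac1{24\beta^2}\Big).
\]
Average over $n$. Round $t$ is played with probability $(1-\delta)^t\le(1-\delta)^{t-1}$, so
\[
\sqrt\delta\cdot\text{regret}\le\sum_{t\ge1}\delta(1-\delta)^{t-1}\Big[b\ln(kq_t)+\frac{r(p_t)}{8b}\Big]+\frac{\sqrt\delta}{24b^2}.
\]
Let $h(q)=b\ln(kq)+q(1-q)/(2b)$. If $q_t\le\frac12$, the bracket is at most $h(\frac12)$. If $q_t>\frac12$, every split of the experts has a side of mass at least $q_t$. Then $r(p_t)\le4q_t(1-q_t)$, and the bracket is at most $h(q_t)$. The function $h$ is concave, and by \eqref{eq:foc},
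\[
h'(q_*)=\frac1{2b}\Big(\frac{1-q_*}{\ln(kq_*)}+1-2q_*\Big)=0 .
\]
So every bracket is at most $h(q_*)=\kappa_k$, and the regret is at most $\kappa_k/\sqrt\delta+1/(24b^2)$.

\subsection{Lower bound}
Take any sequence $\delta\to0$ and any real rates $\eta=\eta(\delta)$. Passing to a subsequence, assume that $\eta/\sqrt\delta\to\lambda\in[-\infty,\infty]$. The adversary keeps experts $2,\dots,k$ tied and lets expert $1$ lead them by $d\ge0$. Put $f(d)=(k-1)/(e^{\eta d}+k-1)$. Raising the lead from $d$ to $d+1$ has regret $f(d)$, and lowering it from $d+1$ to $d$ has regret $-f(d+1)$.

Suppose first that $\lambda\le0$. Raise the lead for $\lfloor M/\sqrt\delta\rfloor$ rounds and then idle. For small $\delta$ each of these rounds has regret at least $1/(e+1)$, and all of them are played with probability $1-o(1)$. As $M$ is arbitrary, $\sqrt\delta$ times the worst-case regret tends to infinity.

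Now suppose $\lambda>0$. Raise the lead to $\ell$, and then alternate between $\ell+1$ and $\ell$ forever. Since $\sum_{j\ge0}(1-\delta)^{2j}\ge1/(2\delta)$, the expected regret is at least
\begin{equation}\label{eq:geolb}
(1-\delta)^{\ell+1}\left[\sum_{d=0}^{\ell-1}f(d)+\frac{f(\ell)-f(\ell+1)}{2\delta}\right].
\end{equation}
If $\lambda=\infty$, take $\ell=0$. Then $(f(0)-f(1))/\sqrt\delta\to\infty$, and the scaled regret again diverges. If $0<\lambda<\infty$, take $\ell=\lfloor z/\sqrt\delta\rfloor$, where $z>0$ solves $e^{\lambda z}/(e^{\lambda z}+k-1)=q_*$. Then $(1-\delta)^{\ell+1}\to1$, and $\sqrt\delta$ times \eqref{eq:geolb} tends to
\[
\int_0^z\frac{k-1}{e^{\lambda x}+k-1}\,dx+\frac\lambda2\,q_*(1-q_*)=\frac{\ln(kq_*)}\lambda+\frac\lambda2\,q_*(1-q_*)\ge\kappa_k .
\]
This matches the upper bound and proves Theorem \ref{thm:geo}. \qed

\end{document}
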